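# The Cost of Cross-Validation in ML-assisted Randomization Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** ML-assisted randomization tests detect a treatment effect in an A/B experiment by checking whether the treatment variable lowers the cross-validation error of an outcome model. Their validity comes from randomization alone, so one can ask how much data the cross-validation itself costs. In this paper, we answer this question exactly for least squares over scale-invariant classes, when effects are weak and power is high. With $k$ folds, constant noise variance and many randomizations, every convex class containing the true effect has efficiency $(1-1/k)^2$. The loss vanishes for all effects as $k\to\infty$ if and only if the class is convex. Selecting one covariate out of several has limiting efficiency $3/5$. We find the worst efficiency over all classes for every $k$: it is $1/8$ for two folds and increases only to $5/9$. Mixing training error into the statistic removes the loss for every class, and we determine the largest weight that cross-validation may keep.

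## 1 Introduction

Online businesses often run experiments whose effects are small and differ across customers. A new checkout page, for instance, may help some users and hinder others, leaving the average almost unchanged. To detect such effects, Guo, Lee and Toulis (2025) proposed the ML-assisted randomization test. It measures how much the treatment variable reduces the $k$-fold cross-validation (CV) error of a machine learning (ML) model, and compares this reduction with its values under redrawn treatments.

In prediction problems, CV guards against overfitting. A randomization test needs no such guard for validity, because the redrawn treatments are overfitted just as the real one is. CV is still convenient, since it works for learners whose training error is uninformative. But how many experimental units does this convenience cost? And can the cost be made negligible by using enough folds?

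We show that the answer depends on the geometry of the model class. The table gives the efficiency of the test under constant noise variance, in the limit of many randomizations. Efficiency $e$ means that the test needs $1/e$ times as many units as the same test based on training error.

| Number of folds | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Every convex class | $1/4$ | $4/9$ | $0.64$ | $0.81$ | $1$ |
| Worst class | $1/8$ | $4/15$ | $0.408$ | $0.490$ | $5/9$ |

The loss arises because the test can fail when the folds disagree, even if the pooled data show a clear effect. For a convex class, the fit is a Lipschitz function of the training data, so disagreement does little harm when $k$ is large. A nonconvex class has near-ties between competing models. At a near-tie, removing a fold tips the fit toward the model that this fold favors least, however small the fold is.

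Section 3 derives the type II error exponent and evaluates it for convex classes. Section 4 treats nonconvex classes, and Section 5 gives a remedy that needs no additional model fits.

### 1.1 Related Work

The closest result is Theorem 2 of Guo et al. (2025). It bounds the type II error by $O(k\exp\{-Cn\Delta^2/(kM^4)\})$, where $\Delta$ is the population gain in prediction and $M$ bounds the outcomes and models. That bound allows fixed effects and more general classes than ours. For weak effects, we show that the true exponent is linear in $\Delta$ and find its constant.

Ludwig et al. (2017) study CV permutation tests and find no asymptotic loss for leave-one-out linear regression. Höfling and Tibshirani (2008) compare numbers of folds by simulation, and observe that omitting CV can either raise power or make the test unusable. Kim et al. (2021) and Gerber et al. (2023) analyze hold-out classifier tests for specific families. Zheng and Zhang (2026) construct model-assisted randomization tests that avoid sample splitting.

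For linear models, expressing out-of-sample error through quadratic forms is classical (Zhang, 1993; Hansen and Timmermann, 2015). The role of $k$ in risk estimation and model selection is studied by Arlot and Lerasle (2016), Austern and Zhou (2020) and Nachum et al. (2026). Breiman (1996) argued that unstable selection harms CV. Lee et al. (1998) used non-unique projections to prove lower bounds for learning nonconvex classes when the target lies outside the class. We use the same geometric feature with the truth inside the class.

Our notion of efficiency is a weak-effect version of that of Hodges and Lehmann (1956). The effect of a finite number of randomizations on power is studied by Jöckel (1986) and Cha et al. (2026). The factor $\ell/(\ell+1)$ that it contributes below is the familiar list-decoding exponent of a very noisy channel (Gallager, 1968), and we do not claim it as new. To our knowledge, the exact cost of CV, its characterization through convexity and the sharp remedy are new.

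## 2 Setup and Test Statistic

We use the outcome model of Guo et al. (2025) without spillovers, written in centered form:
$$Y_i=m(X_i)+(Z_i-\pi)h(X_i)+\varepsilon_i,\qquad i=1,\dots,n .$$
The treatments $Z_i$ are i.i.d. Bernoulli$(\pi)$. The pairs $(X_i,\varepsilon_i)$ are i.i.d. and independent of the treatments, with $\mathbb E(\varepsilon\mid X)=0$. Let $H$ be the $L^2$ space of the covariate distribution, with norm $\|\cdot\|$. The size and direction of the effect are
$$\Delta=\pi(1-\pi)\|h\|^2,\qquad \theta=h/\|h\|.$$

The models $\mathcal M_0$ and $\mathcal M_1$ are fitted by least squares over
$$\mathcal F_0=\mathcal B,\qquad \mathcal F_1=\{b(x)+(z-\pi)u(x):b\in\mathcal B,\ u\in\mathcal C\}.$$
The baseline class $\mathcal B$ is a finite-dimensional linear space. The effect class $\mathcal C\ne\{0\}$ is a cone, meaning that $cu\in\mathcal C$ whenever $u\in\mathcal C$ and $c\ge0$. It need not be convex.

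Fix a partition of the units into $k\ge2$ folds of equal size. Let $\mathrm{CV}(\mathcal M)$ be the cross-validated mean squared error, and let $\mathrm{TR}(\mathcal M)$ be the average training error of the same $k$ fits. For $\omega\in[0,1]$, define
$$t_n^\omega=\omega\,[\mathrm{CV}(\mathcal M_0)-\mathrm{CV}(\mathcal M_1)]+(1-\omega)\,[\mathrm{TR}(\mathcal M_0)-\mathrm{TR}(\mathcal M_1)].$$
The choice $\omega=1$ in the following procedure gives the test of Guo et al. (2025).

**Procedure 1.**

1. Let $t^{(0)}$ be the value of $t_n^\omega$ at the real treatments $Z^{(0)}=Z$.
2. Draw $Z^{(1)},\dots,Z^{(R)}$ independently from the design. Let $t^{(r)}$ be the value at $Z^{(r)}$, with outcomes and folds held fixed.
3. With $U\sim\mathrm{Unif}[0,1]$, reject if
$$\#\{r\ge1:t^{(r)}>t^{(0)}\}+U\cdot\#\{r\ge0:t^{(r)}=t^{(0)}\}\le\alpha(R+1).$$

When $h=0$ the statistics are exchangeable, so the test has level $\alpha$ for every $\omega$. We write $\beta_n$ for its type II error and assume
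$$\ell:=\lfloor\alpha(R+1)\rfloor\ge1 .$$

## 3 Power Analysis

We fix $k,R,\omega$ and $\alpha,\pi\in(0,1)$. The distribution, the effect and both classes may change with $n$.

**Assumption 1.** Let $b_*$ be the projection of $m$ on $\mathcal B$. Put $\tilde\varepsilon=\varepsilon+m(X)-b_*(X)$ and $\sigma^2(x)=\mathbb E(\tilde\varepsilon^2\mid X=x)$. For a constant $M$, we have $|\tilde\varepsilon|\le M$ and $\sigma\ge1/M$.

Thus the baseline may be misspecified and the noise heteroskedastic. Let $\mathcal C_1$ be the set of unit-norm elements of $\mathcal C$. Let $\mathcal U$ consist of $\mathcal C_1$, $\theta$ and the unit-norm elements of $\mathcal B$. With independent random signs $\epsilon_i$, define
$$\Lambda=\sup_{f\in\mathcal U}\|f\|_\infty,\qquad \mathcal R=\mathbb E\sup_{f\in\mathcal U}\Big|\frac kn\sum_{i=1}^{n/k}\epsilon_if(X_i)\Big| .$$

**Assumption 2.** The set $\mathcal C_1$ is compact in $H$, and
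$$n\Delta\to\infty,\qquad \Lambda^2\Delta\to0,\qquad \mathcal R^2/\Delta\to0 .$$

As usual, we take the classes to be pointwise separable and the least-squares fits to exist and be measurable. Ties may be broken in any way.

**Example 1 (Series regression).** Suppose that $\mathcal U$ lies in a $d$-dimensional space with $\Lambda^2=O(d)$. Then $\mathcal R^2\le kd/n$, so it suffices that $d\Delta\to0$ and $d=o(n\Delta)$.

**Example 2 (Trees).** Let $\mathcal C$ consist of regression trees on $p$ covariates with a bounded number of leaves, each having probability bounded below. Allow both strict and weak inequalities in the splits. Suppose that $h\in\mathcal C$ and that $\mathcal B$ is a fixed space of bounded functions. Then $\Lambda=O(1)$, and counting the possible leaves gives $\mathcal R^2=O(\log(np)/n)$. It suffices that $\Delta\to0$ and $\log(np)=o(n\Delta)$.

The exponent is the value of a deterministic problem. For $a,u\in H$, let
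$$\psi_a(u)=2\langle a,u\rangle-\|u\|^2,\qquad \varphi(a)=\max_{u\in\mathcal C}\psi_a(u).$$
The set $\Pi(a)$ of maximizers is the set of points of $\mathcal C$ nearest to $a$.

Think of $a_j\in H$ as the effect that appears in fold $j$. The $j$th training set then shows the effect $a_{-j}=\sum_{i\ne j}a_i/(k-1)$. Call $(a,u)\in H^k\times\mathcal C^k$ *admissible* if $u_j\in\Pi(a_{-j})$ for all $j$. Writing $\operatorname{avg}_j$ for the average over folds, define
$$T_\omega(a,u)=\operatorname{avg}_j\big[\omega\,\psi_{a_j}(u_j)+(1-\omega)\,\psi_{a_{-j}}(u_j)\big].$$
Finally, let $\|a\|_*^2=\mathbb E[a^2/\sigma^2]$ and $\lambda=\max_{f\in\mathcal C_1}\mathbb E[\sigma^2f^2]$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\log\beta_n=-\frac{n\Delta}2\,\big(I+o(1)\big),\qquad I=\inf_{(a,u)\text{ admissible}}\Big\{\operatorname{avg}_j\|a_j-\theta\|_*^2+\frac\ell\lambda\,T_\omega(a,u)_+\Big\}.$$

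All proofs are in the Appendix. The first term in $I$ is the cost of the folds showing the effects $a_j$ instead of $\theta$. The second is the cost of $\ell$ redrawn statistics exceeding the resulting observed value.

When $\sigma$ is constant and $h\in\mathcal C$, we have $I=e/\sigma^2$, where
$$e=\inf_{(a,u)\text{ admissible}}\big\{\operatorname{avg}_j\|a_j-\theta\|^2+\ell\,T_\omega(a,u)_+\big\}.\tag{1}$$
We call $e$ the *efficiency*. The value $1$ is that of the most powerful test with known $m$ and $h$ under Gaussian noise. Every statement about $e$ below concerns a cone with compact $\mathcal C_1$ and a direction $\theta\in\mathcal C_1$. Until Section 5, we take $\omega=1$.

**Theorem 2.** *Every class satisfies*
$$e\le\min\Big\{\frac{\ell}{\ell+1},\ \Big(1-\frac1k\Big)^2\Big\},$$
*and equality holds if $\mathcal C$ is convex.*

For convex classes, the losses from finitely many folds and finitely many randomizations therefore do not compound. Only the larger one is paid. The efficiency equals $\rho/(1+\rho)$, where
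$$\rho=\min\{\ell,\,1/c_k\},\qquad c_k=\frac{2k-1}{(k-1)^2}.$$

### 3.1 Comparison to the Residualized Method

For linear classes, the same number $\rho$ governs heteroskedastic noise and misspecified effects.

**Proposition 1.** *Let $\mathcal C$ be a linear space, and let $\Sigma u=\Pi(\sigma^2u)$ for $u\in\mathcal C$. Then*
$$I=\big\langle\Pi\theta,\ (\Sigma+\lambda/\rho)^{-1}\Pi\theta\big\rangle .$$

Guo et al. (2025) compare their test with a residualized method under a large deviation assumption that they leave unverified. The ideal form of that method uses the outcome $Y-m(X)$ and takes $\mathcal B$ and $\mathcal C$ to be the constants. Proposition 1 compares it directly with a correctly specified linear model.

With constant variance, the residualized exponent is smaller by the factor $(\mathbb Eh)^2/\mathbb Eh^2$, in line with their conclusion. With unequal variances, the order can reverse. Let $h$ be constant, and let $\sigma^2=1/q$ on a stratum of probability $q$ and $\sigma^2=1$ elsewhere. Fitting one effect per stratum gives $I\le q\rho$, whereas the residualized method has $I=\rho/\{(1+\rho)(2-q)\}$. The ratio of the former to the latter tends to zero with $q$.

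### 3.2 Sample Size, Folds and Randomizations

Theorem 1 relates the sample size to the type II error through
$$n=(2+o(1))\,\frac{\sigma^2\log(1/\beta_n)}{e\,\Delta}.$$
For a convex class, CV costs nothing at this order exactly when $k\ge2\ell+2$. If $k\le2\ell+1$, further randomizations do not improve the exponent. At $\alpha=0.05$, for example, $R=39$ already gives the full exponent of five-fold CV, and $R=99$ gives that of ten-fold CV.

## 4 Nonconvex Classes

Many ML models select variables or split points, and their classes are not convex. We first determine how large the loss can be.

**Theorem 3.** *Let $\ell\ge2$. The minimum of $e$ over all classes and directions is $1/8$ for $k=2$, is $4/15$ for $k=3$, and is*
$$1-\Big(\frac{2k}{3k-2}\Big)^2\qquad\text{for }k\ge4 .$$
*It is attained by a class that selects one of $k+1$ regressors.*

Next we fix the class and let the number of folds grow. Let $\operatorname{rad}(a)^2$ be the supremum of $\mathbb E\|u-\mathbb Eu\|^2$ over finitely supported distributions on $\Pi(a)$. Equivalently, $\operatorname{rad}(a)$ is the radius of the smallest ball containing all nearest points of $a$, a quantity used in the study of medial axes (Chazal and Lieutier, 2005).

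**Theorem 4.** *Fix $\mathcal C$.*

*(a) For every $\theta\in\mathcal C_1$ and $\ell\ge1$,*
$$\lim_{k\to\infty}e=\inf_{a\in H}\Big\{\|a-\theta\|^2+\max_{0\le y\le\ell}\big[y\,\varphi(a)-y^2\operatorname{rad}(a)^2\big]\Big\}.$$

*(b) We have $\sup_{k,\ell}e=1$ for all $\theta\in\mathcal C_1$ if and only if $\mathcal C$ is convex.*

*(c) If $\mathcal C$ is a finite union of linear spaces and is not itself linear, then $\sup_{k,\ell}e<1$ for every $\theta\in\mathcal C_1$.*

By part (c), selection among non-nested linear models always has a cost that no amount of computation removes. This holds even when the true effect is far from any tie.

**Example 3 (Selecting one covariate).** Let $f_1,\dots,f_p$ be orthonormal covariates, with $p\ge2$. Let $\mathcal C=\bigcup_i\mathbb Rf_i$ and $\theta=f_1$.

Suppose that $z=\max_i|\langle a,f_i\rangle|$ is attained by exactly $q$ indices. Then $\varphi(a)=z^2$, $\operatorname{rad}(a)^2=z^2(1-1/q)$ and $\|a-\theta\|^2\ge1-2z+qz^2$. For $q=1$, the smallest value of the objective in part (a) is $\ell/(\ell+1)$. For $q\ge2$, taking $y=1$ bounds it below by $1-2z+(q+1/q)z^2\ge3/5$. The objective equals $3/5$ at $a=\frac25(f_1+f_2)$. Hence
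$$\lim_{k\to\infty}e=\min\{\ell/(\ell+1),\ 3/5\}.$$

For even $k$, the failure is easy to describe. Let half of the folds show the coefficients $(3/5,1/5)$ on $(f_1,f_2)$, and let the rest show $(1/5,3/5)$. Every training set selects the covariate that is weaker in its held-out fold, so $T_1<0$. The cost in (1) is $3/5$.

With $k=10$, $\alpha=0.05$ and $R\ge99$, this class therefore has efficiency at most $0.6$. The larger linear class on all $p$ covariates has efficiency $0.81$. Both are correctly specified and have the same $\Delta$, yet the more parsimonious one needs at least 35% more units.

## 5 Removing the Loss

A sufficiently small weight $\omega$ removes the loss for all classes at once.

**Theorem 5.** *Let $k\ge3$. The efficiency is always at most $\ell/(\ell+1)$. It equals $\ell/(\ell+1)$ for every class and direction if and only if*
$$\omega\le\frac{k-2}{k\ell}.$$

For $k=10$, $\alpha=0.05$ and $R=99$, the weight $\omega=0.16$ gives every class efficiency $5/6$. With $\omega=1$, the efficiency can be as low as $24/49$.

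**Remark 1.** There is a reason to keep $\omega$ positive. Suppose that $\mathcal M_1$ interpolates its training data, a case outside our assumptions. Then $\omega=0$ gives a useless statistic, while every $\omega>0$ gives exactly the test of Guo et al. (2025).

## 6 Conclusion

We determined the cost of cross-validation in ML-assisted randomization tests. For convex classes it has a universal form and disappears with enough folds. For nonconvex classes it persists because of near-ties in selection, and it can be removed by reweighting errors that are already available.

These results concern the leading term of $\log\beta_n$ when effects are weak and power tends to one. They do not give the efficiency at a moderate power such as 80%. They also assume exact least squares, so the cost for greedy trees and random forests remains open.

## Appendix A: Proofs

### A.1 Preliminaries

Since $\mathcal C$ is a cone, $\varphi(a)=\max_{f\in\mathcal C_1}\langle a,f\rangle_+^2$. Every $u\in\Pi(a)$ satisfies $\langle a,u\rangle=\|u\|^2=\varphi(a)$. The function $\varphi$ is convex, and Cauchy–Schwarz gives $\varphi(a)\le\lambda\|a\|_*^2$.

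Let $\bar a$ and $\bar u$ denote averages over folds. For an admissible pair, put
$$s^2=\operatorname{avg}_j\|a_j-\bar a\|^2,\qquad V=\operatorname{avg}_j\|u_j-\bar u\|^2,$$
$$P=\operatorname{avg}_j\|u_j\|^2,\qquad D=-\operatorname{avg}_j\langle a_j-\bar a,u_j\rangle .$$
From $a_{-j}=\bar a-(a_j-\bar a)/(k-1)$ and $\langle a_{-j},u_j\rangle=\|u_j\|^2$, we obtain
$$P=\|\bar u\|^2+V,\quad \langle\bar a,\bar u\rangle=P-\frac D{k-1},\quad T_\omega=P-\frac{2\omega kD}{k-1},\quad D\le s\sqrt V.\tag{2}$$

Call $u\in\mathcal C$ an *$\eta$-projection* of $a$ if $\psi_a(u)\ge\varphi(a)-\eta$.

**Lemma 1.** *If each $u_j$ is an $\eta$-projection of $a_{-j}$, then $T_\omega(a,u)\le\lambda\operatorname{avg}_j\|a_j\|_*^2+k\eta$. For admissible pairs, $P\ge\varphi(\bar a)$ and $D\ge0$.*

*Proof.* The map $a\mapsto\psi_a(u)$ is affine and $\varphi$ is convex, so
$$T_1=k\operatorname{avg}_j\psi_{\bar a}(u_j)-(k-1)\operatorname{avg}_j\psi_{a_{-j}}(u_j)\le\varphi(\bar a)+(k-1)\eta .$$
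Also $T_0\le\operatorname{avg}_j\varphi(a_{-j})$. Both $\varphi(\bar a)$ and this average are at most $\operatorname{avg}_j\varphi(a_j)$, which proves the first claim. For $\eta=0$ we have $T_1\le\varphi(\bar a)\le\operatorname{avg}_j\varphi(a_{-j})=P$, so $D\ge0$ by (2). ∎

The next lemma is a quantitative form of the classical fact that moving toward a nearest point makes it the unique nearest point.

**Lemma 2.** *Let $\eta\in(0,1)$. Suppose that all $a_j,u_j$ have norm $O(1)$, and that each $u_j$ is an $O(\eta)$-projection of $a_{-j}$. There is an array $a'$ with $\|a_j'-a_j\|=O(\sqrt\eta)$ such that every $O(\eta)$-projection of $a'_{-j}$ lies within $O(\eta^{1/4})$ of $u_j$.*

*Proof.* The map $(a_j)\mapsto(a_{-j})$ is invertible, since $a_j=\sum_ia_{-i}-(k-1)a_{-j}$. Define $a'$ by $a'_{-j}=(1-\sqrt\eta)a_{-j}+\sqrt\eta\,u_j$. For $v\in\mathcal C$,
$$\psi_{a'_{-j}}(v)-\psi_{a'_{-j}}(u_j)=(1-\sqrt\eta)\big[\psi_{a_{-j}}(v)-\psi_{a_{-j}}(u_j)\big]-\sqrt\eta\,\|v-u_j\|^2 .$$
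The bracket is at most $O(\eta)$. If $v$ is an $O(\eta)$-projection of $a'_{-j}$, the left side is at least $-O(\eta)$. ∎

We use symmetrization and contraction for Rademacher averages (Ledoux and Talagrand, 1991), together with Theorem 1.1 of Klein and Rio (2005). To state the latter, let $W$ be a countable supremum of sums of centered functions of independent observations. If every summand is bounded by $b$ in absolute value and every sum has variance at most $\nu$, then for $y>0$,
$$\mathbb P(W\ge\mathbb EW+y)\le\exp\Big(-\frac{y^2}{2\nu+4b\,\mathbb EW+3by}\Big).\tag{3}$$

### A.2 Proof of Theorem 1

Write $\delta=\sqrt\Delta$, $N=n\Delta$ and $S^r=(Z^{(r)}-\pi)/\sqrt{\pi(1-\pi)}$, so that $Y=b_*+\delta S^0\theta+\tilde\varepsilon$. The pair $a=u=0$ shows that $I\le M^2$. Fix a small $\eta>0$. Constants in $O(\cdot)$ depend only on $k,R,\pi,M$.

Let $\mathbb E_j$ be the empirical mean on fold $j$, and define the linear functionals
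$$\zeta_j(v)=\delta^{-1}\mathbb E_j[\tilde\varepsilon\,v],\qquad \xi_j^r(u)=\delta^{-1}\mathbb E_j[\tilde\varepsilon\,S^ru].$$
We identify $\zeta_j$, restricted to $\mathcal B$, with an element of $\mathcal B$. Both functionals are centered, so symmetrization and contraction give
$$\mathbb E\|\zeta_j\|+\mathbb E\sup_{f\in\mathcal C_1}|\xi_j^r(f)|=O(\mathcal R/\delta)=o(1).\tag{4}$$

**Step 1. Control the design and the baseline.** Let $\mathcal G$ be the event that, for every $j$, both $\|\zeta_j\|\le K$ and
$$|\mathbb E_j[wff']-\mathbb E[wff']|\le\eta$$
for all $f,f'\in\mathcal U$ and all $w\in\{1,S^r,S^rS^{r'}:0\le r,r'\le R\}$.

By polarization and contraction, the supremum in this display has mean $O(\Lambda\mathcal R)=o(1)$. Apply (3) with $\nu,b=O(\Lambda^2/n)=o(1/N)$. The display then fails with probability smaller than $e^{-cN}$ for every constant $c$, once $n$ is large.

For $\|\zeta_j\|$, apply (3) with $\nu=kM^2/N$ and $b=O(\Lambda\delta/N)=o(1/N)$. A large constant $K=K(k,M)$ thus ensures that, for large $n$,
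$$\mathbb P(\mathcal G^c)\le e^{-(M^2+1)N}.\tag{5}$$

**Step 2. Reduce the statistic to $T_\omega$.** For an array $g=(g_j^r)$ in $H$, indexed by $1\le j\le k$ and $0\le r\le R$, define
$$\mathcal E(g)=\sum_r\operatorname{avg}_j\|g_j^r\|_*^2,\qquad \mathcal A(g)=\Big\{\max_{j,r}\sup_{f\in\mathcal C_1}|\xi_j^r(f)-\langle g_j^r,f\rangle|\le\eta\Big\}.$$
Put $a_j^r=g_j^r+\theta\,\mathbf 1\{r=0\}$. Suppose that $\mathcal E(g)\le M^2+1$ and that $\mathcal G\cap\mathcal A(g)$ occurs.

Write a predictor under assignment $r$ as $b_*+\delta(v+S^ru)$, with $v\in\mathcal B$ and $u\in\mathcal C$. Its improvement over $b_*$ in mean squared error on fold $j$, divided by $\Delta$, equals
$$2\zeta_j(v)+2\xi_j^r(u)+2\mathbb E_j[S^0\theta(v+S^ru)]-\mathbb E_j(v+S^ru)^2 .$$
On our event this is
$$\psi_{\zeta_j}(v)+\psi_{a_j^r}(u)+O\big(\eta(1+\|v\|^2+\|u\|^2)\big).$$
Averaging gives the same expansion on the $j$th training set, with $\zeta_{-j}$ and $a^r_{-j}$.

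Let $(v_j^r,u_j^r)$ be the fit on that training set. Comparing it with $(0,0)$ shows that it has norm $O(1)$. Comparing it with $\zeta_{-j}$ and a point of $\Pi(a^r_{-j})$ then gives
$$\|v_j^r-\zeta_{-j}\|^2+\big[\varphi(a^r_{-j})-\psi_{a^r_{-j}}(u_j^r)\big]=O(\eta).$$
Both terms are nonnegative. Hence $u_j^r$ is an $O(\eta)$-projection of $a_{-j}^r$, and $v_j^r$ is within $O(\sqrt\eta)$ of $\zeta_{-j}$. The fit of $\mathcal M_0$ is also within $O(\sqrt\eta)$ of $\zeta_{-j}$, by the same argument. The baseline terms therefore cancel, and
$$t^{(r)}/\Delta=T_\omega(a^r,u^r)+O(\sqrt\eta).\tag{6}$$

**Step 3. Bound $\beta_n$ from above.** If the test does not reject, at least $\ell$ indices $r\ge1$ have $t^{(r)}\ge t^{(0)}$. In the setting of Step 2, Lemma 1 and (6) give, for each such index,
$$T_\omega(a^0,u^0)_+\le\lambda\operatorname{avg}_j\|g_j^r\|_*^2+O(\sqrt\eta).$$
By Lemma 2, an admissible pair lies within $O(\eta^{1/4})$ of $(a^0,u^0)$. Inserting it in the definition of $I$ gives $I<\mathcal E(g)+C\eta^{1/4}$ for a constant $C$.

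Set $\kappa=I-C\eta^{1/4}$. We may assume $\kappa>0$, since otherwise the bound below is trivial. We have shown that the test rejects on $\mathcal G$ whenever $\mathcal A(g)$ holds for some $g$ with $\mathcal E(g)\le\kappa$.

To find such a $g$, let $\mathcal K$ be the set of arrays $f=(f_j^r)$ with entries in the convex hull of $\mathcal C_1\cup-\mathcal C_1$. Put
$$\xi(f)=\sum_r\operatorname{avg}_j\xi_j^r(f_j^r),\qquad [g,f]=\sum_r\operatorname{avg}_j\langle g_j^r,f_j^r\rangle,\qquad |f|_\sigma^2=[\sigma^2f,f].$$
With $L=kM/\eta$, let
$$W=\sup\{\xi(f):f\in L\mathcal K,\ |f|_\sigma\le1\}.$$
The $S^r$ are uncorrelated and independent of $(X,\tilde\varepsilon)$, so $\xi(f)$ has variance $|f|_\sigma^2/N$. Its summands are bounded by $O(L\Lambda\delta/N)=o(1/N)$, and $\mathbb EW=o(1)$ by (4). Thus (3) gives
$$\mathbb P(W>\sqrt\kappa)\le e^{-N\kappa/2+o(N)}.$$

Suppose that $W\le\sqrt\kappa$. Dividing $f\in\mathcal K$ by $\max\{|f|_\sigma,1/L\}$ shows that $\xi(f)\le\sqrt\kappa\,(|f|_\sigma+1/L)$. Since $\sqrt\kappa\le M$,
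$$\sup_{f\in\mathcal K}\ \min_{\mathcal E(g)\le\kappa}\big\{\xi(f)-[g,f]\big\}\le\eta/k .$$
The objective is affine in each argument and weakly continuous in $g$. Both sets are convex, and $\{\mathcal E\le\kappa\}$ is weakly compact. The minimax theorem (Fan, 1953) therefore gives one $g$ that works for all $f$. Taking arrays $f$ with a single nonzero entry shows that $\mathcal A(g)$ holds. With (5), we conclude that
$$\log\beta_n\le-N(I-C\eta^{1/4})/2+o(N).$$

**Step 4. Bound $\beta_n$ from below.** Take an admissible pair $(a,u)$ within $\eta$ of the infimum, and let $a'$ be given by Lemma 2. Let $f_*\in\mathcal C_1$ attain $\lambda$, and put $z=\{T_\omega(a,u)_++\eta^{1/8}\}^{1/2}$. Define
$$g_j^0=a_j'-\theta,\qquad g_j^r=z\sigma^2f_*/\lambda\quad(1\le r\le\ell),\qquad g_j^r=0\quad(r>\ell).$$
For $1\le r\le\ell$, we have $\|g_j^r\|_*^2=z^2/\lambda$ and $\varphi(g_j^r)\ge\langle g_j^r,f_*\rangle^2=z^2$. In particular, $\mathcal E(g)\le I+O(\eta^{1/8})$.

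On $\mathcal G\cap\mathcal A(g)$, Lemma 2 and (6) give
$$t^{(0)}/\Delta\le T_\omega(a,u)+O(\eta^{1/4}),\qquad t^{(r)}/\Delta\ge z^2-O(\sqrt\eta)\quad(1\le r\le\ell).$$
The second bound uses that $a_j^r$ does not depend on $j$. For small $\eta$, these $\ell$ statistics exceed $t^{(0)}$. The test then fails with conditional probability at least $\ell+1-\alpha(R+1)>0$.

It remains to bound $\mathbb P(\mathcal A(g))$. Put $\tau=\sqrt{\Lambda/\delta}$ and $f_j^r=(g_j^r/\sigma^2)\mathbf 1\{|g_j^r|\le\tau\sigma^2\}$. For $f\in\mathcal C_1$,
$$|\langle g_j^r-\sigma^2f_j^r,f\rangle|\le\Lambda\|g_j^r\|_*^2/\tau=o(1).$$
Let $\mathbb Q$ be the product measure under which unit $i$ of fold $j$ has density
$$1+y_i,\qquad y_i=\delta\,\tilde\varepsilon_i\sum_rS_i^rf_j^r(X_i).$$
This is a density, because $\mathbb Ey_i=0$ and $|y_i|=O(\delta\tau)=o(1)$.

Under $\mathbb Q$, the mean of $\xi_j^r(f)$ is $\langle\sigma^2f_j^r,f\rangle$. The covariate distribution is unchanged, so the bound in (4) applies to $\xi_j^r$ after centering. Hence $\mathbb Q(\mathcal A(g))\to1$.

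Moreover, $\sum_i\mathbb Ey_i^2\le N\mathcal E(g)$. Under $\mathbb Q$, the log-likelihood ratio $\sum_i\log(1+y_i)$ therefore has mean at most $N\mathcal E(g)/2+o(N)$ and variance $O(N)$. Chebyshev's inequality and a change of measure give
$$\mathbb P(\mathcal A(g))\ge e^{-N\mathcal E(g)/2-o(N)}.$$
By (5), removing $\mathcal G^c$ does not affect this bound. Letting $n\to\infty$ and then $\eta\to0$ in Steps 3 and 4 proves the theorem. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

For an admissible pair, put $x=\langle\bar a,\theta\rangle$. The objective in (1) is
$$J=1-2x+\|\bar a\|^2+s^2+\ell(T_\omega)_+ .$$
Since $\theta\in\mathcal C_1$, Lemma 1 gives
$$\|\bar a\|^2\ge x_+^2,\qquad P\ge\varphi(\bar a)\ge x_+^2.\tag{7}$$
We repeatedly use that $\min_x(1-2x+Qx_+^2)=1-1/Q$ for $Q>0$.

*Proof of Theorem 2.* Choose numbers $\tau_j$ with mean zero and mean square one, so that $|\tau_j|\le\sqrt{k-1}$. Let $a_j=(x+y\tau_j)\theta$ with $x=1/(1+\rho)$. Take $y=0$ if $\rho=\ell$, and $y=x/\sqrt{c_k}$ otherwise. Every $a_{-j}$ is a positive multiple of $\theta$, so $u_j=a_{-j}$. By (2), $T_1=x^2-c_ky^2$. In both cases $J=(1-x)^2+\rho x^2=\rho/(1+\rho)$, which proves the upper bound.

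Now let $\mathcal C$ be convex. Projection onto a convex set satisfies
$$\langle a_{-i}-a_{-j},u_i-u_j\rangle\ge\|u_i-u_j\|^2,\qquad \psi_{a_{-j}}(u_j)\ge\psi_{a_{-j}}(v)+\|u_j-v\|^2\quad(v\in\mathcal C).$$
Averaging the first inequality over $i,j$ gives $D\ge(k-1)V$. With $D\le s\sqrt V$, this yields $\sqrt V\le s/(k-1)$. Averaging the second with $v=\Pi(\bar a)$ gives $P\ge\varphi(\bar a)+V$. Therefore
$$T_1\ge\varphi(\bar a)+V-\frac{2ks\sqrt V}{k-1}\ge\varphi(\bar a)-c_ks^2,$$
because the middle expression decreases in $\sqrt V$ on $[0,s/(k-1)]$. Finally, $\ell(T_1)_+\ge\rho T_1$ and $\rho c_k\le1$, so (7) gives $J\ge1-2x+(1+\rho)x_+^2\ge\rho/(1+\rho)$. ∎

*Proof of Proposition 1.* Here $\Pi$ is linear. Put $y^2=\operatorname{avg}_j\|\Pi(a_j-\bar a)\|^2$. By (2), $T_1=\|\Pi\bar a\|^2-c_ky^2$. Also,
$$\operatorname{avg}_j\|a_j-\theta\|_*^2\ge\|\bar a-\theta\|_*^2+y^2/\lambda .$$
Equality holds for $a_j-\bar a=y\tau_j\sigma^2f_*/\lambda$, where $f_*$ is a top unit eigenvector of $\Sigma$. Minimizing over $y$ gives
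$$I=\inf_a\big\{\|a-\theta\|_*^2+\rho\|\Pi a\|^2/\lambda\big\}.$$
For $v\in\mathcal C$, the minimum of $\|g\|_*^2$ subject to $\Pi g=v$ is $\langle v,\Sigma^{-1}v\rangle$. Minimizing $\langle v,\Sigma^{-1}v\rangle+\rho\|\Pi\theta+v\|^2/\lambda$ over $v$ gives the formula. ∎

### A.4 Proofs of Theorems 3 and 5

Both sharpness claims use the same construction.

**Lemma 3.** *Let $V\in(0,1)$ and $\gamma>0$ satisfy $y:=1-\gamma V/(k-1)\ge\sqrt{1-V}$. There is a union of $k+1$ lines, one of which contains $\theta$, for which $e\le1-1/Q$, where*
$$Q=\frac{y^2}{1-V}+\gamma^2V+\ell\Big(1-\frac{2\omega k\gamma V}{k-1}\Big)_+ .$$

*Proof.* Work in the span of $k+1$ bounded orthonormal functions, and let $f_0,f_1$ be two of them. Let $q_1,\dots,q_k$ be the vertices of a centered regular simplex orthogonal to $f_0$ and $f_1$, with $\|q_j\|^2=V$. Set
$$u_j=\sqrt{1-V}\,f_0+q_j,\qquad a_j=\frac{y}{\sqrt{1-V}}\,f_0-\gamma q_j .$$
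Since $\|\bar a\|\ge1$, some unit vector $\theta$ in the span of $f_0,f_1$ has $\langle\bar a,\theta\rangle=1$. Let $\mathcal C$ be the union of the lines through the unit vectors $\theta,u_1,\dots,u_k$. We have
$$\langle a_{-j},u_j\rangle=\langle a_{-j},\theta\rangle=1,\qquad \langle a_{-j},u_i\rangle=y-\frac{1-y}{k-1}\in(-1,1)\quad(i\ne j).$$
So the pair is admissible, with $x=P=1$, $D=\gamma V$ and $s^2=\gamma^2V$. Multiplying it by $1/Q$ gives $J=1-1/Q$. ∎

*Proof of Theorem 3.* Put $A=(2k-1)/(2k)$ and $B=(k-1)/(2k)$. By (2),
$$D=B(P-T_1),\qquad \langle\bar a,\bar u\rangle=AP+T_1/(2k).$$
For $\kappa\in[0,1]$, let $\mu=\kappa A+B$. Completing squares gives
$$\kappa^2\|\bar a\|^2+s^2\ge2\mu\big(\kappa\langle\bar a,\bar u\rangle+D\big)-\mu^2\big(\|\bar u\|^2+V\big)=\mu^2P-\frac{\mu(k-1-\kappa)}k\,T_1 .$$
The factor $\mu(k-1-\kappa)/k$ lies in $[0,3/2]\subset[0,\ell]$. By (7),
$$J\ge1-2x+(1-\kappa^2+\mu^2)\,x_+^2 .$$

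For $k\ge4$, take $\kappa=1$. For $k=2,3$, take $\kappa=AB/(1-A^2)$, which equals $3/7$ and $10/11$ respectively. This gives $e\ge1-1/Q_k$, where
$$Q_k=(A+B)^2\quad(k\ge4),\qquad Q_k=1+\frac{B^2}{1-A^2}\quad(k=2,3).$$
Here $Q_2=8/7$ and $Q_3=15/11$, so these are the stated values.

For attainment, use Lemma 3 with $1-V=\min\{A^2,A/(A+B)\}$ and $\gamma=B/V$. Then $y=A$, the last term of $Q$ vanishes, and $Q=A^2/(1-V)+B^2/V$. Since $A(A+B)\ge1$ exactly when $k\ge4$, we get $Q=Q_k$ in every case. ∎

*Proof of Theorem 5.* The constant pair $a_j=u_j=\theta/(1+\ell)$ shows that $e\le\ell/(\ell+1)$. For any admissible pair, (2) gives
$$\|\bar a\|^2+s^2\ge2\langle\bar a,\bar u\rangle-\|\bar u\|^2+2D-V=P+\frac{2(k-2)D}{k-1}.$$
Hence
$$J\ge1-2x+(1+\ell)P+\frac{2D(k-2-\ell\omega k)}{k-1}.$$
If $\omega\le(k-2)/(k\ell)$, then $D\ge0$ and (7) give $J\ge\ell/(\ell+1)$.

Otherwise, use Lemma 3 with $\gamma=1$ and small $V$. This is allowed because $y\ge1-V/2\ge\sqrt{1-V}$ for $k\ge3$. We obtain
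$$Q=1+\ell+\frac{2V(k-2-\ell\omega k)}{k-1}+O(V^2)<1+\ell,$$
so $e<\ell/(\ell+1)$ for this class. ∎

### A.5 Proof of Theorem 4

**Part (a).** Define
$$F(a,s)=\|a-\theta\|^2+s^2+\ell\,\big(\varphi(a)-2s\operatorname{rad}(a)\big)_+ .$$
Minimizing over $s\ge0$ gives the objective in the theorem. So it suffices to show that $e\to\inf F$.

For the lower bound, take admissible pairs with $J\le e+1/k$. Their $\bar a$ and $s$ are bounded. From any subsequence, extract a further one along which $\bar a$ converges weakly to some $a$ and $s\to s_\infty$. We have
$$\max_j\|a_{-j}-\bar a\|\le s\sqrt k/(k-1)\to0 .$$
The $u_j$ lie in a fixed compact subset of $\mathcal C$. Passing to the limit in $\psi_{a_{-j}}(u_j)\ge\psi_{a_{-j}}(v)$ shows that all their limit points belong to $\Pi(a)$. Thus $\max_j\operatorname{dist}(u_j,\Pi(a))\to0$. It follows that $P\to\varphi(a)$ and $\limsup V\le\operatorname{rad}(a)^2$. By (2) and weak lower semicontinuity of the norm, $\liminf J\ge F(a,s_\infty)$.

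For the upper bound, fix $a$ and $s$. If $\operatorname{rad}(a)=0$, take $a_j=a$ for all $j$. Otherwise, take a finitely supported distribution on $\Pi(a)$ with variance $V_0>0$. Choose $u_1,\dots,u_k$ in its support so that their empirical distribution converges to it. With $\gamma=s/\sqrt{V_0}$, define the array through
$$a_{-j}=a+\frac{\gamma}{k-1}(u_j-a).$$
For $k-1\ge\gamma$, this point lies on the segment from $a$ to $u_j$, so $u_j\in\Pi(a_{-j})$. Furthermore, $\bar a\to a$, $a_j-\bar a=-\gamma(u_j-\bar u)$ and $P=\varphi(a)$. Therefore
$$\operatorname{avg}_j\|a_j-\theta\|^2\to\|a-\theta\|^2+s^2,\qquad T_1\to\varphi(a)-2s\sqrt{V_0}.\tag{8}$$
Letting $V_0$ approach $\operatorname{rad}(a)^2$ proves (a).

**Part (b).** If $\mathcal C$ is convex, Theorem 2 gives $\sup_{k,\ell}e=1$. For the converse, we first show that
$$\operatorname{rad}(a)>0\ \text{ and }\ \langle a,\theta\rangle>0\ \text{ for some }a\quad\Longrightarrow\quad\sup_{k,\ell}e<1.\tag{9}$$
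Choose $s$ so that the second limit in (8) is negative, and multiply the pairs by $z>0$. For large $k$, their cost does not depend on $\ell$. It converges to
$$1-2z\langle a,\theta\rangle+z^2(\|a\|^2+s^2),$$
which is below one for small $z$. The finitely many remaining $k$ satisfy $e\le(1-1/k)^2$. This proves (9).

A boundedly compact subset of a Hilbert space is convex if every point of the space has a unique nearest point in it (Vlasov, 1961; see Deutsch, 2001, Chapter 12). So if $\mathcal C$ is not convex, some $a$ has two nearest points. Both have squared norm $\varphi(a)$, which is therefore positive. Taking $\theta$ along either of them gives $\langle a,\theta\rangle>0$, and (9) applies.

**Part (c).** Write $\mathcal C$ as a union of at least two linear spaces, none containing another. They are finite-dimensional because $\mathcal C_1$ is compact. Work in their span, and let $\Pi_i$ be the orthogonal projections onto them.

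For $i\ne i'$, the operator $\Pi_i-\Pi_{i'}$ has both a positive and a negative eigenvalue. Its kernel thus has codimension at least two. Removing all these kernels from the half-space $\{a:\langle a,\theta\rangle>0\}$ leaves a connected set $\Omega$ that is dense in the half-space.

The relatively closed sets $\{a\in\Omega:\|\Pi_ia\|^2=\varphi(a)\}$ cover $\Omega$. None of them is all of $\Omega$. Otherwise, by density and symmetry, $\|\Pi_ia\|\ge\|\Pi_{i'}a\|$ would hold for all $a$, and the spaces would be nested. By connectedness, two of these sets meet. At a common point $a$, the vectors $\Pi_ia\ne\Pi_{i'}a$ are both nearest points, so (9) applies. ∎
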